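# Approximation Algorithms for Question Selection with Bounded Error

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive synthesizer can save questions by accepting a wrong result with probability $\epsilon$. Ji et al. (PLDI 2020) defined the problem $\mathcal{OUS}$ of minimizing the expected number of questions under this constraint, but gave no approximation guarantee for it. We ask how well $\mathcal{OUS}$ can be approximated when $\epsilon$ may not be exceeded at all.

For $m$ programs whose answers are given as an explicit table, with any prior and any $\epsilon$, we give two algorithms that run in expected polynomial time. *RouletteSy* is a randomized strategy within a factor $O(\log m)$ of the best randomized strategy. For every fixed $\epsilon<1$, this ratio is optimal up to a constant unless NP = RP. *CarveSy* constructs a deterministic strategy within a factor $O(\log^5 m)$ of the best deterministic one. Both rest on a linear program with one constraint for each triple of programs. In contrast, *minimax branch* can lose a factor $\Omega(m^{1/3})$ under every stopping rule.

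**Keywords:** Interaction, Program Synthesis, Optimal Decision Tree

## 1 Introduction

An interactive synthesizer asks the user questions until it knows which program is wanted. Ji et al. [8] showed that minimizing the expected number of questions is the optimal decision tree problem, and built their synthesizer on a greedy strategy, *minimax branch*. Since certainty can be expensive, they also defined $\mathcal{OUS}$, in which the result may be wrong with probability $\epsilon$. They prove a bound on the error rate of their algorithm *EpsSy*, but do not ask whether any efficient algorithm can come close to the optimum of $\mathcal{OUS}$.

An error budget changes which questions should be asked, as well as when to stop. Consider the following programs on an integer input `n`, with $\epsilon=0.1$.

| Programs | Total probability |
|---|---|
| `0` | 0.89 |
| `if n = 0 then c else 0`, for $1\le c\le10$ | 0.01 |
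| `if n = j or n = i then 1 else 0`, for $1\le j\le5$ and $1000j<i\le1000(j+1)$ | 0.02 for each $j$ |

The single input 0 identifies every program in the first two rows, which meets the budget. However, *minimax branch* asks the inputs $1,\dots,5$ first, because each separates more probability. Each of them leads to a thousand programs that must be tried one at a time.

There are two difficulties in solving the problem in general. First, the value of a question depends on whether the programs behind it can be told apart later, which is another instance of the same problem. Second, the budget is exact. The usual way to round a fractional solution is to abandon whatever it covers less than half, and this can double the error.

We address the first difficulty with a linear program. Suppose a strategy is correct on a program $x$, and take any two programs $b,b'$. The first question that separates either of them from $x$ is asked on *both* of them. This gives one linear constraint per triple, and these constraints determine the randomized optimum up to a factor $O(\log m)$.

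We address the second difficulty with two rounding algorithms. *RouletteSy* samples a remaining program and asks a question that the linear program assigns to it. When progress is too slow, it flips a coin and either stops or doubles its patience. *CarveSy* builds a structure that identifies more programs than needed, and cuts an affordable piece out of it.

Our contributions, all for explicitly given instances, are as follows.

- *RouletteSy*, a randomized strategy with error at most $\epsilon$ and ratio $O(\log m)$.
- *CarveSy*, which constructs a deterministic strategy with error at most $\epsilon$ and ratio $O(\log^5m)$ against the deterministic optimum.
- An $\Omega(\log m)$ lower bound for every fixed $\epsilon<1$ unless NP = RP, and an $\Omega(m^{1/3})$ lower bound for *minimax branch* for every fixed $0<\epsilon<1$.

To our knowledge, no polylogarithmic ratio was previously known for any constant $0<\epsilon<1$.

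## 2 Question Selection with Bounded Error

### 2.1 The Problem

An instance consists of finite sets $\mathbb P$ of programs and $\mathbb Q$ of questions, a table of the answers $p(q)$, a rational prior $\varphi$ on $\mathbb P$, and a rational $\epsilon\in[0,1)$. A question may have any number of answers. We merge indistinguishable programs and add their probabilities, and we let $m\ge2$ be the number that remain.

**Definition 2.1 (Strategy).** A *deterministic strategy* is a decision tree with questions at its inner nodes and programs at its leaves. A *randomized strategy* is a distribution over such trees. For a target drawn from $\varphi$, the *cost* is the expected number of questions, and the *error* is the probability of returning a program other than the target.

A program is *valid* if it agrees with all answers so far. We may skip any question on which all valid programs agree, and replace an invalid result by a valid one. Neither change increases cost or error. The resulting trees have depth less than $m$, and they are the unsafe question selection functions of [8]. *EpsSy* draws samples, so it is a randomized strategy.

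**Definition 2.2 (Optimum).** $\mathrm{OPT}$ is the least cost of a randomized strategy with error at most $\epsilon$. $\mathrm{OPT}^{\det}\ge\mathrm{OPT}$ is the least cost of a deterministic one.

Allowing errors does not remove the hardness of exact identification.

**Theorem 2.3.** *For every fixed $\epsilon\in[0,1)$ there is $c>0$ with the following property. Unless NP = RP, no strategy running in expected polynomial time has error at most $\epsilon$ and cost at most $c\ln m\cdot\mathrm{OPT}^{\det}$ on all instances.*

The proofs are in the appendices.

### 2.2 A Greedy Strategy: Stopping Minimax Branch Early

*Minimax branch* asks a question whose most probable answer is least probable. The natural way to use an error budget is to stop this strategy early.

**Theorem 2.4.** *For every fixed $\epsilon\in(0,1)$ there are arbitrarily large instances with $\mathrm{OPT}^{\det}\le1$ on which minimax branch, under any randomized stopping rule with error at most $\epsilon$, has cost $\Omega(m^{1/3})$.*

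## 3 A Linear Relaxation

### 3.1 Nominations

Let $w(b)=\varphi(b)+1/m^2$. Every nonempty $S\subseteq\mathbb P$ then has $1/m^2\le w(S)\le2$.

**Definition 3.1 (Plan).** An *action* either asks a question or *nominates* a program. A *plan* is an interactive procedure that performs actions. It *secures* $x$ if it nominates $x$ when $x$ is the target. Its *load* is $\sum_b w(b)\,\mathbb E[\text{number of actions on target }b]$.

A plan becomes a strategy through a *runoff*. While two nominees are valid, we ask a question that distinguishes them. We then return the surviving nominee, or any valid program if there is none. Each of these questions eliminates a nominee, which gives the following lemma.

**Lemma 3.2.** *A plan followed by a runoff returns the target whenever the target was nominated. On each target, it asks at most as many questions as the plan has actions.*

### 3.2 Triple Constraints

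Let $\Delta(x,b)$ consist of the questions $q$ with $x(q)\ne b(q)$, together with the nomination of $x$. The linear program has the following nonnegative variables.

- $s_x$ is the probability of returning $x$ without any question.
- $\zeta$ is the probability of asking at least one question.
- $z_x$ is the probability, on target $x$, of asking at least one question and returning $x$.
- $y_b(a)$ is the probability of action $a$ on target $b$.

Write $y_b(A)=\sum_{a\in A}y_b(a)$, and let $|y_b|$ be the sum over all actions. We minimize $\mathrm{val}(y)=\sum_bw(b)|y_b|$ subject to

$$y_b(\Delta(x,b'))+y_{b'}(\Delta(x,b))\ge z_x\qquad\text{for all }x,b,b'\in\mathbb P, \tag{1}$$

$$\zeta+\sum_xs_x=1,\qquad z_x\le\zeta,\qquad \zeta\le|y_b|\le m\zeta, \tag{2}$$

$$\sum_x\varphi(x)(s_x+z_x)\ge1-\epsilon. \tag{3}$$

The three programs in (1) need not be distinct.

**Lemma 3.3.** *The optimal value is at most $4\,\mathrm{OPT}$.*

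Both algorithms use (1) through one consequence. Let $\pi$ be any distribution on programs, and put $\bar y=\sum_b\pi(b)y_b$. Averaging (1) over independent $b,b'\sim\pi$ gives

$$\bar y(\text{nominate }x)+\sum_q\bar y(q)\,\pi\{b:b(q)\ne x(q)\}\ \ge\ z_x/2. \tag{4}$$

Thus a single distribution on actions makes progress for every possible target $x$, at a rate proportional to $z_x$.

## 4 Algorithm I: *RouletteSy*

### 4.1 Overview

*RouletteSy* first solves the linear program. With probability $s_x$ it returns $x$ at once. With the remaining probability $\zeta$, it runs Algorithm 1 on $(y/\zeta,z/\zeta)$ and then a runoff.

**Algorithm 1** The plan of *RouletteSy*

**Input:** $(y,z)$ satisfying (1), with $z_x\le1$ and $1\le|y_b|\le m$.

```
1:  S ← ℙ
2:  nominate each x with z_x < 1/m, with probability z_x
3:  call Step ⌈8m ln(2m)⌉ times
4:  nominate each x ∈ S with z_x > 1/4 that is not yet nominated
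5:  for k = 1, …, ⌈log₂ m⌉ do
6:      with probability 1/2, stop
7:      bar ← 2·w(S)
8:      repeat
9:          Step;  bar ← bar·(1 − 1/(2^(k+3)·m))
10:     until w(S) > bar
```

### 4.2 Question Selection

The procedure Step draws $b\in S$ with probability $w(b)/w(S)$. It performs action $a$ with probability $y_b(a)/m$, and does nothing with the remaining probability. After a question, it removes from $S$ the programs that disagree with the answer.

**Lemma 4.1.** *Let $x$ be the target. Let $M=w(S)$ until $x$ is nominated, and $M=0$ afterwards. Given the past, one Step takes $M$ to at most $(1-z_x/2m)M$ in expectation.*

### 4.3 Termination Condition

By Lemma 4.1, securing $x$ takes $O(m\log m/z_x)$ steps in expectation. We could therefore choose a random deadline, running for about $2^km\log m$ steps with probability $2^{-k}$. This pays a factor $\log m$ for each of $\log m$ values of $k$.

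Lines 5–10 avoid this product. Stage $k$ continues only while $w(S)$ falls at the rate expected of a target with $z_x\approx2^{-k}$. Its length is thus paid for by the decrease of $\ln w(S)$, and that decrease totals $O(\log m)$ over all stages together.

### 4.4 Properties of *RouletteSy*

**Lemma 4.2.** *Algorithm 1 secures each $x$ with probability at least $z_x$, and always if $z_x>1/4$. Its load is at most $(32\ln m+20)\,\mathrm{val}(y)$.*

**Theorem 4.3.** *On every explicitly given instance, RouletteSy runs in expected polynomial time, has error at most $\epsilon$, and has cost at most $(128\ln m+80)\,\mathrm{OPT}$.*

The guarantee holds for each program separately, so (3) can be replaced by other requirements.

**Corollary 4.4.** *The same ratio holds under any satisfiable system of lower bounds on nonnegative linear combinations of the probabilities $\Pr[\text{return }x\mid\text{target }x]$.*

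For example, we may bound the error for every target, for every program size, or under several priors at once.

## 5 Algorithm II: *CarveSy*

### 5.1 Overview

A randomized strategy can meet its budget by occasionally running a very expensive tree. Fixing the coins of *RouletteSy* therefore need not preserve both its cost and its error.

*CarveSy* works in rounds. Each round has a deficit $D>0$ and rewards $\rho:\mathbb P\to[0,D]$, chosen so that the optimal deterministic strategy is correct on programs of total reward at least $D$. The round finds a deterministic plan that secures reward $\Omega(D/\log m)$. The plans of all rounds are run in sequence, followed by one runoff.

A round uses a stronger linear program. Its nonnegative variables are $y$, $z\le1$, and a copy $y^x$ of $y$ for each program $x$. We require $y^x$ to satisfy (1) for that $x$, and

$$y^x\le y,\qquad \mathrm{val}(y)\le C,\qquad \mathrm{val}(y^x)\le Cz_x,\qquad \sum_x\rho(x)z_x\ge D. \tag{5}$$

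Here $C\ge1$ is the least power of two for which a solution exists.

**Lemma 5.1.** *From such a solution we can find, in expected polynomial time, a threshold $\theta\in(0,1]$ and a tree $T_0$ with the following properties. The set $K_0=\{x:z_x\ge\theta\}$ has $\theta\rho(K_0)=\Omega(D/\log m)$. The tree asks at least one question and is correct on $K_0$. Finally, $\sum_bw(b)\,\mathrm{len}(T_0,b)=O(C\log m/\theta)$, where $\mathrm{len}$ counts questions.*

We would like to keep a $\theta$ fraction of $T_0$, but a single path may carry most of its cost. We therefore rebuild it so that every path is cheap.

### 5.2 Question Selection

The construction is recursive. A *node* is a triple $(S,K,T)$, where $\emptyset\ne K\subseteq S$ and $T$ is a tree that is correct on $K$ and asks at least one question. The root is $(\mathbb P,K_0,T_0)$.

The *centre* $c$ of a node assigns to each question an answer of largest weight in $S$. Put

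$$\mu=\max_q\ w(\{b\in S:b(q)\ne c(q)\})/w(S).$$

**Definition 5.2 (Gate).** A *gate* is a list of actions such that every $x\in K$ is nominated or differs from $c$ on a listed question.

To *split* along a gate with questions $q_1,\dots,q_h$, we create a child $(S',K',T')$ for each $i$ and each answer $a\ne c(q_i)$.

- $S'=\{b\in S:b(q_i)=a\}$.
- $K'$ contains the members of $K\cap S'$ that are not nominated and agree with $c$ on $q_1,\dots,q_{i-1}$.
- $T'$ asks $q_1,\dots,q_{i-1}$ and stops at the first answer that differs from $c$. If there is none, it runs $T$.

The sets $S'$ may overlap. This lets us later keep one question of a gate and discard the others.

At each node we apply the first rule that fits, dropping children whose $K'$ is empty.

- **(a)** If $|K|=1$, nominate its member.
- **(b)** If a single question is a gate, split along it.
- **(c)** If $\mu\le w(S)/(64C)$, find a gate by greedy set cover. Split along it in a random order, redrawn until (7) in Appendix C holds.
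- **(d)** Let $\lambda$ be the number of questions that $T$ asks when the answers follow $c$. If $\lambda\mu\le1/2$, split along these questions, and nominate the program that $T$ then returns if it lies in $K$.
- **(e)** Otherwise, ask a question attaining $\mu$. Each answer class $S_a$ gives the child $(S_a,K\cap S_a,T)$.

An action at a node has *price* $w(S)$. The *route* of $x\in K_0$ consists of one action at each node whose set $K$ contains $x$: the question leading to the next such node, or finally the nomination of $x$.

Any set of routes defines a plan. At a visited node, the plan performs the actions that lie on these routes, and visits every child on them whose set $S'$ contains the target. This plan secures the programs whose routes were chosen. Its load is at most the total price of their actions.

### 5.3 Properties of *CarveSy*

**Lemma 5.3.** *Each route has price $O(C\log m)$, and all actions together have price $O(C\log^3m/\theta)$.*

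Rule (c) is the delicate one, since its children can overlap heavily. The proof shows that it is applied at most once for each centre, and that the sets involved are nearly disjoint when their weights are comparable.

**Lemma 5.4.** *We can find a set of routes with total price $O(C\log^3m)$ and reward $\Omega(D/\log m)$.*

**Theorem 5.5.** *On every explicitly given instance, CarveSy constructs, in expected polynomial time, a deterministic strategy with error at most $\epsilon$ and cost $O(\log^5m)\cdot\mathrm{OPT}^{\det}$.*

## 6 Related Work

**Question selection in interactive synthesis.** The problem $\mathcal{OUS}$ is from Ji et al. [8]. Recent work designs multiple-choice questions [1], or bounds the length of a greedy interaction by the information gained per question [3]. Our guarantees compare with the best strategy at the same error rate.

**Optimal decision trees.** For $\epsilon=0$, ratio $O(\log m)$ is known [4, 7, 11, 15] and is optimal unless P = NP [2]. Theorem 4.3 attains this order for every $\epsilon$. Raising small probabilities to about $1/m^2$ is due to Kosaraju et al. [11]. Theorem 2.3 adapts the set cover reductions of [2, 4].

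**Decision trees with errors.** The closest work is by Gan, Jia and Li [6]. They define decision trees with a total error budget, essentially the same problem, as a tool for analysing greedy tests with noisy answers. Nan et al. [13] allow classification errors, but bound the maximum cost and stop by an impurity criterion. Exact quotas are well understood for set cover [10], where the value of a set does not depend on later choices.

**Techniques.** Acting on a posterior sample goes back to Thompson [16]. Killing a run at random and reweighting the survivors is Russian roulette from Monte Carlo simulation [9]. The copies $y^x$ are a partial Sherali–Adams lift [14]. Cutting a tree along a traversal, and bounding a family of sets with small intersections, are standard arguments. We have not seen constraint (1) or the two rounding procedures elsewhere.

## 7 Conclusion

For randomized strategies on explicit instances, an exact error budget leaves the approximability of question selection at $\Theta(\log m)$, assuming NP ≠ RP. For deterministic strategies we obtain $O(\log^5m)$, and closing the gap to $\log m$ remains open. Both algorithms enumerate the program domain. We do not address domains given only by a grammar, which the sampler of [8] is designed to handle.

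## Appendices

### A Proofs for Section 2

**Proof of Theorem 2.3.** Take a set cover instance with $u$ elements and optimum $\tau$. Put $\gamma=(1-\epsilon)/(2u)$. The programs are:

- $p_0$, of probability $(1-\epsilon)/2$;
- $p_e$ for each element $e$, of probability $\gamma$;
- $\lceil\epsilon/\gamma\rceil$ extra programs sharing probability $\epsilon$ equally.

Thus $m=O(u)$. Each set gives a question, on which $p_e$ answers $e$ if the set contains $e$, and all other answers are 0. Each extra program has a question on which it alone answers 1. Asking an optimal cover errs only on the extra programs, so $\mathrm{OPT}^{\det}\le\tau$.

Suppose a tree asks $\lambda$ questions on $p_0$, and the sets among them miss $d$ elements. The leaf of $p_0$ contains these $d$ programs and all but at most $\lambda$ extra programs. Since $p_0$ is the most probable program, the error is at least $\epsilon+\gamma(d-\lambda)$.

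A randomized strategy with error at most $\epsilon$ therefore has $\mathbb Ed\le\mathbb E\lambda$. Run it on $p_0$, and add one set for each missed element. This gives a cover of expected size at most $2\mathbb E\lambda\le4\,\mathrm{cost}/(1-\epsilon)$.

It is NP-hard to distinguish $\tau\le k$ from $\tau>\frac12k\ln u$ [5]. Covers can be checked, so for small $c$, Markov's inequality gives NP = RP. ∎

**Proof of Theorem 2.4.** Let $L$ be large and $\delta=\epsilon/(2L)$. The programs are:

- $p_0$, of probability $1-\epsilon-\delta$;
- a group of $L$ programs, of total probability $\delta$;
- $L$ clusters of $L^2$ programs, each program of probability $\epsilon/L^3$.

One question names the target if it is in the group, and answers "no" otherwise. There is also a yes/no membership question for each cluster and for each cluster program. The group question alone achieves error $\epsilon$.

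On the all-"no" path, *minimax branch* asks all $L$ cluster questions before the group question. Inside a cluster it tests one program at a time. Fix the coins of the stopping rule. Let $\lambda$ questions be asked on $p_0$, and let $t_j$ be the length of the longest path inside cluster $j$. Then

$$\mathrm{cost}\ge(1-\epsilon)\lambda\qquad\text{and}\qquad \mathrm{cost}\ge\frac{\epsilon}{2L}\sum_jt_j .$$

The group is separated from $p_0$ only if $\lambda>L$. At most $\lambda$ clusters are reached, and a reached cluster $j$ has $t_j+1$ leaves. So the success probability exceeds $\varphi(p_0)$ by at most

$$\frac{\delta\lambda}L+\frac{\epsilon}{L^3}\Big(\lambda+\sum_jt_j\Big)\le\Big(\frac{\epsilon}{1-\epsilon}+2\Big)\frac{\mathrm{cost}}{L^2}.$$

This excess must be at least $\delta$ in expectation. Hence the cost is $\Omega(L)=\Omega(m^{1/3})$. ∎

### B Proofs for Sections 3 and 4

**Proof of Lemma 3.3.** We map each tree to a point satisfying (1) and (2), in which $s_x+z_x$ indicates correctness on $x$ and the value is at most four times the cost. Averaging over an optimal strategy then proves the lemma.

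A tree that returns $x$ without a question has $s_x=1$ and all other variables 0. For any other tree, set $\zeta=1$ and $s=0$, and let $z_x$ indicate correctness on $x$. Let $y_b$ indicate the questions asked on $b$ and the nomination of the program returned on $b$. Then $|y_b|=\mathrm{len}(b)+1\le m$, so (2) holds.

For (1), suppose $z_x=1$ and follow the path of $x$. If $b$ or $b'$ leaves this path, consider the first question at which one of them does. It is asked on both, so it contributes 1 to one of the two terms. If neither leaves, then $x$ is returned on both, and its nomination contributes.

Finally, $1\le\mathrm{len}(b)<m$, so $\mathrm{val}(y)\le2\sum_bw(b)\mathrm{len}(b)\le2(\mathrm{cost}+1)\le4\,\mathrm{cost}$. ∎

**Proof of Lemma 4.1.** Let $\pi$ be $w$ normalized on $S$. Step performs action $a$ with probability $\bar y(a)/m$. Nominating $x$ removes all of $M$, and asking $q$ removes the fraction $\pi\{b:b(q)\ne x(q)\}$. Apply (4). ∎

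**Proof of Lemma 4.2.** *Length of the stages.* Suppose stage $k$ takes $\tau_k$ steps, during which $w(S)$ falls from $w_k$ to $w_{k+1}$. After $\tau_k-1$ steps, $w(S)$ was still at most the bar. Hence

$$\tau_k\le1+2^{k+3}m\ln(2w_k/w_{k+1}). \tag{6}$$

*Securing $x$.* Line 2 handles $z_x<1/m$. Line 4 handles $z_x>1/4$, because the target always remains in $S$. Otherwise, choose a stage $k$ with $2^{-k-2}\le z_x\le2^{-k-1}$. It is executed with probability $2^{-k}$.

Condition on the start of this stage. By Lemma 4.1, $N_t=M_t\,(1-2^{-k-3}/m)^{-t}$ is a nonnegative supermartingale with $N_0\le w_k$. If $x$ is not nominated when the stage ends, then $N_{\tau_k}>2w_k$. Since $\tau_k$ is bounded, optional stopping shows that this has probability at most $1/2$. Thus $x$ is secured with probability at least $2^{-k-1}\ge z_x$.

*Load of the steps.* Draw the target $r$ with probability $w(r)/w(\mathbb P)$, and consider the run in which Line 6 never stops. Give step $t$ the weight $\omega_t=1$ in Line 3, $\omega_t=2^{-k}$ in stage $k$, and $\omega_t=0$ after the end. The coins of Line 6 are independent of this run. So the expected number of actions taken by Step in the real run equals the expected weighted number in this one.

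Given the history before step $t$, the weight $\omega_t$ is determined, and $r$ is distributed on $S$ in proportion to $w$. The probability that the step acts is therefore $\mathbb E[\,|y_r|/m\mid\text{history}\,]$. The expected weighted number of actions is thus $\mathbb E[\,|y_r|\sum_t\omega_t\,]/m$.

By (6), the logarithms telescope, and on every run

$$\sum_t\omega_t\le\lceil8m\ln2m\rceil+1+8m(\ln2m+\ln2m^2)\le m(32\ln m+18).$$

So the steps have load at most $(32\ln m+18)\,\mathrm{val}(y)$.

*Load of Lines 2 and 4.* Line 2 makes at most one nomination in expectation, so its load is at most $w(\mathbb P)$.

For Line 4, fix all random choices. A program $x$ is in $S$ on target $r$ exactly when the runs on $r$ and $x$ coincide so far, that is, when $r$ is in $S$ on target $x$. The load of Line 4 is therefore

$$\sum_{x:\,z_x>1/4}\mathbb E[M\text{ after Line 3}\mid\text{target }x]\ \le\ m\cdot2\cdot e^{-\ln2m}=1,$$

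by Lemma 4.1. Since $1\le w(\mathbb P)\le\mathrm{val}(y)$, the two lines add at most $2\,\mathrm{val}(y)$. ∎

**Proof of Theorem 4.3 and Corollary 4.4.** By Lemmas 3.2 and 4.2, target $x$ is returned with probability at least $s_x+z_x$. The cost is at most $(32\ln m+20)\,\mathrm{val}(y)$, because $\varphi\le w$. Apply (3) and Lemma 3.3. By (6), there are $O(m^2\log m)$ steps.

The proof of Lemma 3.3 preserves each program's success probability. The argument is therefore unchanged when (3) is replaced as in the corollary. ∎

### C Proofs for Section 5

**Proof of Lemma 5.1.** Programs with $z_x<1/(2m)$ contribute at most $D/2$ to $\sum_x\rho(x)z_x$. Round the other $z_x$ down to powers of two. One of the $O(\log m)$ resulting values $\theta$ has $\theta\rho(K_0)=\Omega(D/\log m)$.

The pair $(y/\theta,\mathbf 1_{K_0})$ satisfies (1). Replace each vector of size greater than $m$ by the vector that nominates every program once, and pad each vector of size less than 1. This preserves (1) and gives value at most $C/\theta+2$.

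By Lemma 4.2, Algorithm 1 on this input always secures all of $K_0$. Fix its random choices, add the runoff, and simulate all $m$ targets to obtain a tree. With probability at least $1/2$, its weighted length is $O(C\log m/\theta)$, and we repeat until this holds. If the tree has no question, prepend an arbitrary one. ∎

**Proof of Lemma 5.3.** The set $S$ shrinks at each level, and the sets $K$ at one level are disjoint. So there are at most $m^2$ nodes.

*Price of a route.* A child of a split has at most half the weight of its parent, because its answer is not the centre's. Rules (a)–(d) thus contribute at most 4 to a route. Under rule (e), the price is less than $64C\mu$, and every child has weight at most $(1-\mu)w(S)$. The values $\mu$ at such nodes sum to at most $\ln2m^2$ along a route. The route therefore has price $O(C\log m)$.

*A potential.* For a node, put

$$\beta=\sum_{b\in S}w(b)\,\mathrm{len}(T,b)\ge w(S),\qquad \Psi=6\beta\ln(em^2w(S))\ge6\beta .$$

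In a split, suppose $b$ differs from $c$ on $k_b$ of the gate's questions, first at position $f_b$. Then $b$ lies in at most $k_b$ children. In each, it is asked at most $f_b$ of the prepended questions, and it goes on to $T$ in at most one. A program with $k_b=0$ lies in no child.

We show that under every rule except (c), the price at a node is at most its $\Psi$ minus the sum of $\Psi$ over its children.

- **(a)** The price is $w(S)\le\Psi$, and there are no children.
- **(b)** Nothing is prepended, so $\sum\beta'\le\beta$. Weights halve, so $\Psi$ falls by at least $6\beta\ln2\ge w(S)$.
- **(d)** The children have total weight at most $\lambda\mu w(S)\le w(S)/2$, so prepending adds at most $\lambda w(S)/2$. Programs of total weight at least $w(S)/2$ follow $c$ through all $\lambda$ questions and lie in no child. Hence $\sum\beta'\le\beta$ and $\beta\ge\lambda w(S)/2$. The price is at most $(\lambda+1)w(S)\le4\beta\le6\beta\ln2$.
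- **(e)** Programs of total weight at least $w(S)/2$ follow $c$ through the first $\lfloor1/(2\mu)\rfloor$ questions of $T$, and are then asked another. So $\beta\ge w(S)/(4\mu)$. Since $\sum\beta'\le\beta$, the potential falls by at least $6\mu\beta\ge w(S)$.

Under rule (c), let the gate have $g$ actions, of which $h$ are questions. For $k_b\ge1$, a random order gives $\mathbb Ef_b=(h+1)/(k_b+1)$, so $\mathbb E[k_bf_b]\le2g$. With probability at least $1/2$,

$$\sum\beta'\le\beta+4g\,w(S). \tag{7}$$

The potential then rises by at most $O(\log m)\,g\,w(S)$. Summing over all nodes, the total price is

$$O(\log m)\Big(\beta_{\rm root}+\sum_{\text{rule (c)}}g\,w(S)\Big).$$

By Lemma 5.1, it remains to bound the last sum by $O(C\log^2m/\theta)$.

*Nodes that use rule (c) have different centres.* Suppose two of them have the same centre $c$. If one is below the other, its set $K$ lies within one child of the upper node. All of that set then differs from $c$ on a single question, so rule (b) would have applied.

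Otherwise, they lie below different children of their lowest common ancestor. There is then a question on which each of their two sets $K$ is constant, with different values. If the two children come from the same question, take that question. If they come from different questions of a gate, take the earlier one. One of the two values differs from the answer of $c$, so again rule (b) would have applied.

*Their sets are nearly disjoint.* Divide these nodes into $O(\log m)$ classes according to $w(S)\in(\omega/2,\omega]$. For two nodes in one class, take a question on which their centres differ. Every program in both sets disagrees with one of the centres there. So the intersection has weight at most $2\omega^2/64=\omega^2/32$.

Among any $\lfloor8/\omega\rfloor+1$ or fewer of these sets, each shares weight at most $\omega/4$ with the others and keeps more than $\omega/4$ to itself. A class cannot contain $\lfloor8/\omega\rfloor+1$ sets, since their private parts would weigh more than 2. Hence each set $S$ has a part $S^\circ$ with $w(S^\circ)\ge w(S)/2$, and these parts are disjoint within a class.

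*Their gates are small.* Let $\pi$ be $w$ normalized on $S^\circ$. For $x\in K$, apply (4) to $y^x$. A question with $x(q)=c(q)$ has $\pi\{b:b(q)\ne x(q)\}\le2\mu$. By (5) and the condition of rule (c), such questions contribute at most

$$2\mu\cdot\frac{\mathrm{val}(y^x)}{w(S^\circ)}\le\frac{4\mu Cz_x}{w(S)}\le\frac{z_x}{16}.$$

Since $y^x\le y$, the vector $\bar y$ therefore puts weight at least $z_x/4\ge\theta/4$ on the actions that nominate $x$ or separate it from $c$. So $4\bar y/\theta$ is a fractional gate. Greedy set cover is within a factor $1+\ln m$ of the fractional optimum [12], which gives

$$g\,w(S)\le\frac{8(1+\ln m)}{\theta}\sum_{b\in S^\circ}w(b)|y_b|.$$

The sums on the right total at most $\mathrm{val}(y)\le C$ within each class. Adding up the classes gives $O(C\log^2m/\theta)$. ∎

**Proof of Lemma 5.4.** Let $\Lambda$ be the total price. List $K_0$ in depth-first order of the routes. Charge each program the price of the actions on its route that are not on the preceding route. The charges sum to at most $\Lambda$.

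Group the programs by the integer part of their cumulative charge divided by $\theta\Lambda$. There are at most $1+1/\theta$ groups. The routes of a group have total price at most that of its first route plus $\theta\Lambda$, which is $O(C\log^3m)$ by Lemma 5.3. The best group has reward at least $\theta\rho(K_0)/2=\Omega(D/\log m)$. ∎

**Proof of Theorem 5.5.** If some program has probability at least $1-\epsilon$, return it. Otherwise, an optimal deterministic strategy $T^*$ asks at least one question. Let $U$ be the set of programs not yet secured. We run rounds of two kinds.

1. While $U$ contains programs with $\varphi(x)>\epsilon$, give these reward 1 and all others reward 0, and let $D$ be their number. The strategy $T^*$ is correct on all of them.
2. Then put $D=\varphi(U)-\epsilon$, which is at most $m\epsilon$. While $D>\epsilon/m$, give each $x\in U$ the reward $\min(\varphi(x),D)$, and all others reward 0. The strategy $T^*$ is correct on a part of $U$ of probability at least $D$, and hence of reward at least $D$.

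In both cases, take the point $(y,z)$ assigned to $T^*$ in the proof of Lemma 3.3, and set $y^x=z_xy$. Since $z$ is integral, this satisfies (5) whenever $C\ge4\,\mathrm{OPT}^{\det}$. Every round therefore has $C\le8\,\mathrm{OPT}^{\det}$.

By Lemma 5.4, each round reduces $D$ by an $\Omega(1/\log m)$ fraction. So there are $O(\log^2m)$ rounds, with total load $O(\log^5m)\cdot\mathrm{OPT}^{\det}$.

If $\varphi(U)>\epsilon$ at the end, the most probable member of $U$ has probability greater than $\epsilon/m\ge D$. We nominate it as well, at the cost of one action. Now $\varphi(U)\le\epsilon$, and Lemma 3.2 gives the required strategy. ∎
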